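# Limits of Non-Affine Transformations for Dimension Reduction via Color Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Color refinement shrinks a smooth convex program by merging variables. The reduction is *exact* if averaging the merged variables preserves feasibility and does not raise the objective. Zhu proposed applying a non-affine transformation to each variable beforehand, so that more variables merge. We establish limits on this proposal for $C^1$ transformations with nonvanishing derivative.

For convex quadratically constrained quadratic programs on a bounded box, every exact reduction found in this way is also found by an affine transformation, once some variables are fixed at their bounds. This fails in degree three, where a non-affine transformation can merge all $n$ variables while affine ones merge none. In degree four the gain is uncomputable. For quartic programs that are convex on their box domain, no algorithm distinguishes those that a convexity-preserving transformation reduces to a constant number of variables from those in which no transformation merges even two variables exactly.

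**Keywords:** color refinement, convex optimization, dimension reduction, change of variables, undecidability

## 1 Introduction

We study problems in $n$ variables of the form

$$\begin{aligned} &\text{minimize } F(x) \\ &\text{subject to } G_i(x) \le b_i \quad (1\le i\le m), \\ &\qquad l \le x \le u. \end{aligned}$$

Here $l_j<u_j$, and bounds may be infinite. The functions $F$ and $G_i$ are continuously differentiable and convex on the box domain $l\le x\le u$. Color refinement groups the variables into colors and replaces each color by one variable.

Grohe, Kersting, Mladenov, and Selman introduced this reduction for linear programs [2]. It was extended to quadratic objectives in [7], and to all smooth convex problems by Zhu [10] and by Zhu and Chen [11]. The number of colors depends on the coordinates. Zhu showed that an affine normalization of the variables can only coarsen the coloring, and proposed the study of non-affine transformations of each $x_j$ [10, Section 5.1]. Van der Hulst has since found the best reduction of a linear program under complementation of variables and negation of rows [3]. We know of no earlier bound for non-affine transformations.

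We prove three results about them.

- **Rigidity.** In degree two, a color that needs a non-affine transformation enters the reduced objective and all reduced constraints monotonically, in the same direction (Theorem 1).
- **Collapse.** Every unconstrained convex polynomial with a nondegenerate minimizer satisfies the coloring conditions with one color after a suitable transformation (Theorem 2). For these problems, exactness is the only possible obstruction.
- **Undecidability.** For quartic problems that are convex on their box domain, it is undecidable whether the smallest exact reduction has $O(1)$ variables or all $n$ (Theorem 3). The lower bound also covers transformations that destroy convexity, so weakening the convexity hypothesis of [10] cannot avoid it.

Section 2 recalls reduction colorings and two classical tools. Section 3 states and proves the theorems and tests their hypotheses. Section 4 lists open questions, and Section 5 concludes.

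## 2 Preliminaries

### 2.1 Reduction Colorings

Let $\mathcal P$ partition the constraints and let $\mathcal Q$ partition the variables. Their parts are called *colors*. A vector is *color-constant* if it is constant on each $T\in\mathcal Q$. Following [10], $(\mathcal P,\mathcal Q)$ is a *reduction coloring* if:

- variables of one color have the same bounds, and constraints of one color have the same $b_i$;
- at each color-constant point of the box domain, the $G_i$ of one color take the same value;
- at each such point, $\nabla F$ and $\nabla\sum_{i\in S}G_i$ are color-constant, for every $S\in\mathcal P$.

The *reduced problem* is the restriction to color-constant points.

Let $\hat x$ be obtained by averaging $x$ over each color. We call the coloring *exact* if, for every feasible $x$, the point $\hat x$ is feasible and $F(\hat x)\le F(x)$. The proof of the reduction theorem in [10] shows that every reduction coloring of a convex problem is exact. Both definitions also make sense without convexity.

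### 2.2 Two Classical Results

**Briot–Bouquet theorem** [4, Chapter 4]. Let $f(t,w)$ be analytic near $(0,0)\in\mathbb R\times\mathbb R^n$, with values in $\mathbb R^n$ and $f(0,0)=0$. If no eigenvalue of $\partial_wf(0,0)$ is a positive integer, then $tw'=f(t,w)$ has a unique analytic solution near $0$ with $w(0)=0$.

**Davis–Putnam–Robinson–Matiyasevich theorem** [6]. There are constants $r,D\ge2$ and an algorithm that converts a Turing machine into a polynomial $U\in\mathbb Z[X_1,\dots,X_r]$ of degree at most $D$. The machine halts if and only if $U$ has a zero in positive integers.

## 3 Methods

### 3.1 Transformations and Main Theorems

**Definition.** A *transformation* consists of weights $\lambda_i>0$ and maps $\varphi_1,\dots,\varphi_n$. Each $\varphi_j$ is a $C^1$ bijection with nonvanishing derivative from a closed interval $J_j$, possibly unbounded, onto the range of $x_j$. The *transformed problem* is

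$$\text{minimize } F(\varphi(y))\quad\text{subject to } \lambda_i\big(G_i(\varphi(y))-b_i\big)\le0,\quad y_j\in J_j.$$

The transformation is *affine* if every $\varphi_j$ is affine. It is *convexity-preserving* if the transformed objective and constraints are convex.

Suppose that $J_j=J_T$ for all $j\in T$ and $T\in\mathcal Q$. Each color then traces a curve $\gamma_T(t)=(\varphi_j(t))_{j\in T}$ in the original coordinates. Let $M$ be the product of these curves.

**Definition.** A vector $g$ is *balanced* at $\varphi(y)\in M$ if $(\varphi_j'(y_j)g_j)_j$ is color-constant. A function is *balanced* if its gradient is balanced at every point of $M$.

The balanced vectors at a point form a linear space. Within a color, their entries are all zero or all nonzero. By the chain rule, $(\mathcal P,\mathcal Q)$ is a reduction coloring of the transformed problem exactly when:

- $F$ and all $H_S=\sum_{i\in S}\lambda_i(G_i-b_i)$ are balanced;
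- the summands of each $H_S$ agree on $M$.

**Definition.** A color $T$ is *straight* if $\gamma_T$ lies in a line. It is *one-sided* if the reduced objective and reduced constraints are all nondecreasing in its variable, or all nonincreasing.

**Theorem 1 (Rigidity).** *Let $F$ and all $G_i$ be convex polynomials of degree at most two. In any reduction coloring of any transformed problem, every variable color is straight or one-sided.*

*Suppose also that the box domain is bounded, the problem is feasible, and the coloring is exact. Then the variables of the non-straight colors can be fixed at bounds without changing the optimal value. The remaining colors form a reduction coloring after an affine transformation. In particular, if no optimum lies on the boundary of the box, an affine transformation gives the entire coloring.*

**Theorem 2 (Collapse).** *Let $F$ be a convex polynomial on $\mathbb R^n$ with a minimizer at which its Hessian is positive definite. With no constraints or bounds, there is an analytic transformation after which one color forms a reduction coloring. The reduced objective is $\min F+nt^2/2$.*

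Theorem 2 does not assert exactness. The next theorem concerns what happens when exactness is required.

**Theorem 3 (Undecidability).** *There are a constant $K$ and an algorithm with the following property. Given a Turing machine and an integer $n>K$, it outputs a problem in $n$ variables whose objective and constraints are rational polynomials of degree at most four, convex on the box domain, such that:*

1. *If the machine halts, every exact reduction coloring of every transformed problem has $n$ variable colors.*
2. *If it does not halt, some convexity-preserving $C^\infty$ transformation has a reduction coloring, necessarily exact, with at most $K$ variable colors.*

**Example 3.1 (A cubic problem with the largest possible gain).** Choose distinct rationals $u_1,\dots,u_n\in(0.9,1)$ and put $\delta_j=(1-u_j)/u_j^2<1/8$. Consider

$$\text{minimize }\sum_j x_j^2\big(1+\delta_j(1+x_j)\big)\quad\text{subject to } -1\le x_j\le u_j.$$

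The $j$th summand has second derivative at least $2-4\delta_j>0$, and the unique optimum is the origin. The substitution $y_j=x_j\sqrt{1+\delta_j(1+x_j)}$ turns the objective into $\sum_j y_j^2$ on $[-1,1]^n$. This gives an exact coloring with one color.

An affine transformation preserves convexity, so the optimum must be color-constant after it. Merging $x_i$ and $x_j$ therefore requires the origin to divide their intervals in the same ratio, up to reflection. This means $u_i=u_j$ or $u_iu_j=1$. Hence affine transformations leave $n$ colors.

### 3.2 Proof of Rigidity Theorem

**Lemma 1.** *Let $H$ be a convex quadratic on $\mathbb R^k$. Let $\gamma$ be a $C^1$ curve with all $\gamma_j'>0$ such that $\gamma_j'\,\partial_jH(\gamma)$ is independent of $j$. If $\nabla H(\gamma(t))$ vanishes for some but not all $t$, then $\gamma$ lies in a line.*

*Proof.* Translate so that the gradient vanishes at $\gamma(0)=0$ and $H(x)=\frac12x^\top Qx$. Put $g=Q\gamma$ and $h=H(\gamma)$. Then $\gamma_j'g_j=h'/k$ for all $j$, so at each time $g$ is zero, strictly positive, or strictly negative.

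Since $g$ is not always zero, the range of $Q$ contains a strictly positive vector. The kernel is orthogonal to this vector, so $x^\top Qx>0$ for all nonzero $x\ge0$. Hence $\frac12v^\top Qv-\sum_j\log v_j$ has a minimizer $v>0$. It satisfies $v_j(Qv)_j=1$, and so $v^\top Qv=k$. This is the scaling vector of Marshall and Olkin [5].

For $t>0$ we have $\gamma>0$ and $\gamma^\top g>0$, so $g>0$ and $h'>0$. Let

$$L=v^\top Q\gamma=\sum_jv_jg_j=\sum_j\gamma_j/v_j.$$

The inequality between the arithmetic and harmonic means gives

$$L'=\frac{h'}{k}\sum_j\frac1{v_jg_j}\ \ge\ \frac{kh'}{L}. \tag{1}$$

Thus $L^2-2kh$ is nondecreasing for $t\ge0$, and it vanishes at $0$. On the other hand, Cauchy–Schwarz gives

$$L^2\le(v^\top Qv)(\gamma^\top Q\gamma)=2kh.$$

So (1) is an equality. All $v_jg_j$ therefore coincide, and $\gamma'$ is parallel to $v$. Applying the argument to $-\gamma(-t)$, with the same $Q$ and $v$, covers $t<0$. □

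Let $T$ be a color that is not straight, and write $\gamma=\gamma_T$. After reflecting variables, we may assume $\gamma'>0$. We use the following observation twice:

> If $w$ is a fixed vector and $\gamma_j'(t)w_j$ is independent of $j$ for every $t$, then $w=0$.

Indeed, otherwise $\gamma'$ would always be parallel to $(1/w_j)_j$.

Let $H$ be $F$ or some $H_S$. Since $H$ is quadratic, moving the other colors within $M$ changes $(\partial_jH)_{j\in T}$ by a vector that does not depend on $t$. By the observation, this vector is zero. We may therefore freeze the other colors and regard $H$ as a convex quadratic on $\mathbb R^T$. The derivative of its reduced form in the variable of $T$ is $h'(t)$, where $h=H(\gamma)$.

Suppose $T$ is not one-sided. Then there are such functions $H_1,H_2$ with $h_1'>0$ somewhere and $h_2'<0$ somewhere. By Lemma 1 neither derivative vanishes, so $h_1'>0>h_2'$ everywhere. Fix $t_0$ and choose $\rho>0$ with $h_1'(t_0)+\rho h_2'(t_0)=0$. By Lemma 1 again, $\nabla(H_1+\rho H_2)$ vanishes along all of $\gamma$.

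Let $Q_1,Q_2$ be the Hessians. Then $Q_1+\rho Q_2$ annihilates every chord of $\gamma$. Both matrices are positive semidefinite, so $Q_1$ does too. Thus $\nabla H_1(\gamma)$ is a constant nonzero vector, contradicting the observation. This proves the first assertion.

For the second, exactness gives an optimum in $M$. Moving each non-straight color to the favorable end of its interval keeps this point feasible and optimal. The coloring conditions for the other colors persist on the resulting subset of $M$.

Finally, a straight curve has the form $p+\tau(t)v$. Using $\tau$ as its parameter makes its maps affine, and changes neither $M$ nor the balanced vectors. □

### 3.3 Proof of Collapse Theorem

We construct increasing analytic bijections $\gamma_j:\mathbb R\to\mathbb R$ with $\gamma_j'>0$ and

$$\gamma_j'(t)\,\partial_jF(\gamma(t))=t\qquad(1\le j\le n). \tag{2}$$

Taking $\varphi_j=\gamma_j$ then proves the theorem. Away from the minimizer, and up to a change of time, (2) is the equation of the ordinal bargaining path of O'Neill, Samet, Wiener, and Winter [8]. We need a solution through its singular point with every coordinate surjective.

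**Local solution.** Translate so that the minimizer is $0$ and $F(0)=0$. Rescale the variables by the vector $v$ from the proof of Lemma 1, so that $Q=\nabla^2F(0)$ satisfies $Q\mathbf 1=\mathbf 1$. With $\gamma=t(\mathbf 1+w)$, equation (2) becomes

$$tw_j'=\frac1{1+(Qw)_j+tR_j(t,w)}-1-w_j$$

for polynomials $R_j$. The Jacobian of the right side in $w$ at the origin is $-(Q+I)$, whose eigenvalues are negative. The Briot–Bouquet theorem gives an analytic solution with $\gamma'(0)=\mathbf 1$.

**Continuation.** For $t>0$, continue the solution in the open set where all $\partial_jF>0$. Summing (2) gives $F(\gamma)=nt^2/2$. Sublevel sets of $F$ are compact, so $\gamma$ and $\nabla F(\gamma)$ stay bounded in bounded time. Moreover,

$$\frac d{dt}\sum_j\log\partial_jF(\gamma)=\frac1t\,\gamma'^\top\nabla^2F(\gamma)\,\gamma'\ge0.$$

Hence no partial derivative tends to zero at a finite positive time, and the solution exists for all $t>0$.

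**Surjectivity.** The polynomial $s\mapsto F(sx)$ takes values in $[0,F(x)]$ on $[0,1]$. So $F(2x)\le CF(x)$, where $C$ depends only on the degree. By convexity,

$$\pm\partial_jF(x)\le F(x\pm e_j)\le\tfrac12F(2x)+\tfrac12F(\pm2e_j)\le C'(1+F(x)).$$

Therefore $\gamma_j'\ge t/\big(C'(1+nt^2/2)\big)$, and $\gamma_j\to\infty$. The same arguments for $F(-x)$ and $-\gamma(-t)$ handle $t<0$. □

### 3.4 Proof of Undecidability Theorem

The construction has three parts.

1. Some constraints force every nontrivial coloring to bend one particular variable.
2. Other constraints act as inference rules: exactness passes convexity of one $\varphi_j$ at one point to another $\varphi_{j'}$ at another point.
3. These inferences contradict the forced bend when $U$ has a zero in positive integers. Otherwise all constraints can be kept convex.

Throughout, $C$ denotes a positive constant that may change from line to line. Each occurrence comes from bounding explicit functions on a compact box. A rational value can thus be computed from $U$ and $n$, without knowing whether $U$ has a zero. No constant $C$ depends on the parameter $\delta\in(0,1/20]$, which we fix in Section 3.4.4.

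#### 3.4.1 Registers and Rules

A *register* $j$ is a pair of variables $x_j^+,x_j^-\in[0,2]$. Write $x_j^\pm=z_j\pm w_j$. The *named* registers are $s_1,\dots,s_r,v_1,v_2,a,c$. In formulas, the name of a register also stands for its midpoint $z_j$.

A *rule* consists of a conclusion $j_0$, a set $V$ of premises, and a polynomial $q$ in their midpoints. Let

$$\hat U(s)=(s_1\cdots s_r)^D\,U(1/s_1,\dots,1/s_r).$$

We use the following rules, for all applicable indices with $i\ne j$.

| Rule | Conclusion | Premises | $q$ |
|---|---|---|---|
| R1 | $s_i$ | none | $s_i-1$ |
| R2 | $s_i$ | $s_j$ | $s_i(1+s_j)-s_j$ |
| R3 | $v_1$ | $s_1,\dots,s_r$ | $\hat U(s)^2+(v_1-s_1\cdots s_r)^2$ |
| R4 | $v_i$ | $v_j$ | $v_j(1+v_i)-v_i$ |
| R5 | $c$ | $v_i$ | $v_i-1$ |
| R6 | $a$ | none | $0$ |

Put $\psi(t)=(2-t)(1+\delta t)$. This is a decreasing bijection of $[0,2]$ with $0.9\le|\psi'|\le1.1$ and $\psi''=-2\delta$. Define nonnegative $C^\infty$ functions on $[0,2]$ by

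$$\kappa_{s_i}(t)=e^{-1/t}\sin^2(\pi/t),\qquad \kappa_{v_i}(t)=e^{-(2^r+1)/t},\qquad \kappa_a=0,\qquad\kappa_c=\frac2{3|\psi'|}\le1.$$

The first two are extended by $0$ at $t=0$. Each $\sqrt{\kappa_j}$ is $C$-Lipschitz. The use of $\sin^2$ to detect integers follows Richardson [9].

**Lemma 2.** *One can compute $C_0\ge1$ such that, if $U$ has no zero in positive integers, every rule satisfies*

$$\kappa_{j_0}(z_{j_0})\le C_0\Big(q(z)^2+\sum_{j\in V}\kappa_j(z_j)\Big)$$

*for all midpoints in $[0,2]$.*

*Proof.* The Lipschitz bound gives $\kappa_j(t)\le2\kappa_j(t')+C(t-t')^2$. Rules R1 and R5 follow from $\kappa_{s_i}(1)=0$ and $\kappa_{v_i}(1)>0$. Rule R6 is trivial.

Replacing $t$ by $t/(1+t)$ multiplies each of $\kappa_{s_i}(t)$ and $\kappa_{v_i}(t)$ by a positive constant. Also $|t'(1+t)-t|\ge|t'-t/(1+t)|$. These facts give R2 and R4.

For R3 we may assume $v=v_1>0$. If $s_1\cdots s_r<v/2$, then $q^2\ge v^4/16$.

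Otherwise each $X_i=1/s_i$ lies in $[1/2,\,2^r/v]$. Choose positive integers $Y_i$ with $|X_i-Y_i|\le1/2$, so that $|U(Y)|\ge1$. There are two cases.

- If $|U(X)|\ge1/2$, then $q^2\ge v^{4D}/C$.
- If $|U(X)|<1/2$, use the bound $\|\nabla U\|\le Cv^{-D}$ on the segment from $X$ to $Y$. It gives $|X_i-Y_i|\ge v^D/C$ for some $i$. Hence $\kappa_{s_i}(s_i)\ge e^{-2^r/v}v^{2D}/C$.

Since $e^{-1/v}\le k!\,v^k$ for every $k$, the claim follows in all cases. □

#### 3.4.2 The Optimization Problem

Add one *auxiliary* register for each nonconstant monomial of degree at most $2rD$ in the named midpoints. Set $\kappa_j=0$ for these registers. The total number $R$ of registers is an absolute constant, and we put $K=2R+2$.

Add two variables $\zeta\in[0,\infty)$ and $\sigma\in\mathbb R$, and $n-K$ padding variables $p_i\in[0,2]$. This makes $n$ variables.

**A matrix for each rule.** Fix a rule and write $q=\sum_\omega q_\omega\omega$ as a sum over monomials. For $\beta\in\mathbb R^R$, let $\beta_\omega$ be the coordinate of the register of $\omega$. For the constant monomial, use $\beta_{j_0}$. Let $A(z)\beta$ have the following entries:

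- $\beta_{z_j\omega}-z_j\beta_\omega$, for named $j$ and $\deg\omega<2rD$;
- $\sum_\omega q_\omega\beta_\omega$;
- $\beta_j-\beta_{j_0}$, for $j\in V$;
- $\beta_j$, for $j$ in the set $O$ of named registers outside $V\cup\{j_0\}$.

The matrix $A(z)$ is affine in $z$. If $q(z)=0$, it has a null vector equal to $1$ on $V\cup\{j_0\}$ and $0$ on $O$, with $\beta_\omega=\omega(z)$.

Induction on the degree gives $|\beta_\omega-\omega(z)\beta_{j_0}|\le C\|A(z)\beta\|$. After multiplying $A$ by a large integer, we therefore have

$$\|A(z)\beta\|^2\ge q(z)^2\beta_{j_0}^2+\sum_{j\in V}(\beta_j-\beta_{j_0})^2+\sum_{j\in O}\beta_j^2. \tag{3}$$

**A convex quartic for each rule.** We complete $\|A(z)w\|^2$ to a convex quartic, adapting the construction of Ahmadi, Olshevsky, Parrilo, and Tsitsiklis [1]. Define

$$E(z)=(\psi(z_c)-1)^2+\sum_{j\ne c}(z_j-1)^2,$$

whose Hessian is at least the identity. Put $\ell_a=z_a+\psi(z_c)$, $\ell_c=-\ell_a$, and $\ell_j=z_j$ otherwise. The *rule function* is

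$$g=\ell_{j_0}-\Lambda\sum_{j\in V}z_j+\theta\Big(\|A(z)w\|^2+\mu\|w\|^4+\mu E(z)\Big),\qquad\Lambda=32C_0.$$

To choose $\mu$ and $\theta$, consider a direction $(\alpha,\beta)$ in the coordinates $(z,w)$. Put

$$\Omega=\|\alpha\|^2+\|w\|^2\|\beta\|^2,$$

and let $A_1$ be the linear part of $A$. The second derivative of $\|A(z)w\|^2$ in this direction is

$$2\|A(z)\beta+A_1(\alpha)w\|^2+4\langle A(z)w,A_1(\alpha)\beta\rangle\ \ge\ \|A(z)\beta\|^2-C\Omega.$$

The second derivative of $\|w\|^4+E$ is at least $\Omega$. That of $\ell_{j_0}$ is at least $-2\delta\Omega$. Take $\mu=C+2$. Whenever $2\delta\le\theta$, we obtain

$$\nabla^2g[\alpha,\beta]\ge\theta\big(\|A(z)\beta\|^2+\Omega\big). \tag{4}$$

Choose a rational $\theta>0$ so small that the term carrying $\theta$ contributes at most $1/8$ to each $|\partial g/\partial x_j^\pm|$. Then

$$\frac14\le\frac{\partial g}{\partial x_{j_0}^\pm}\le1,\qquad \frac{\partial g}{\partial x_j^\pm}\le-\frac\Lambda4\quad(j\in V). \tag{5}$$

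**Tests.** The *tests* are the following polynomials:

- $\|w\|^2$;
- $\xi\|w\|^2$, for every variable $\xi$ other than $\zeta$ and $\sigma$;
- $z_j$, for every register $j\notin\{a,c\}$;
- $w_a(z_a-\psi(z_c))$.

Let $g_*=E+\|w\|^2+\|p\|^2$. Decrease $\theta$ if necessary, so that $g_*+\theta f$ has Hessian at least $\frac12I$ in $(z,w,p)$ for every test $f$.

**The problem.** Let $g_1,\dots,g_m$ list the rule functions, $g_*$, and all $g_*+\theta f$. Choose a rational $\Lambda'\ge2\max_k|g_k|$, with the maximum also taken over the box. The problem is

$$\text{minimize }\sigma\quad\text{subject to } G_k=g_k+\Lambda'(2k\zeta-k^2)-\sigma\le0\quad(1\le k\le m).$$

All its functions have degree at most four and are convex on the box domain.

#### 3.4.3 The Halting Case

Suppose $U$ has a zero in positive integers. Assume for contradiction that some transformed problem has an exact reduction coloring in which a variable $\xi$ shares its color. We first determine the coloring.

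The ranges of $\zeta$ and $\sigma$ are not homeomorphic to each other or to a compact interval. So each is alone in its color and varies freely on $M$. If $\lambda_kG_k=\lambda_{k'}G_{k'}$ on $M$, comparing the coefficients of $\sigma$ and $\zeta$ gives $k=k'$. Thus every constraint is alone in its color. It follows that every $g_k$, and hence every test, is balanced.

The vector

$$\nabla(\xi\|w\|^2)-\xi\,\nabla\|w\|^2=\|w\|^2e_\xi$$

is balanced. Since $\xi$ shares its color, $w=0$ on $M$. So $x_j^+$ and $x_j^-$ share a color and have the same map, which we call $\varphi_j$. For $j\notin\{a,c\}$, the test $z_j$ shows that this color contains nothing else.

On $M$, the gradient of the last test has entries $\pm\frac12(z_a-\psi(z_c))$ at $x_a^\pm$. Balance forces $z_a=\psi(z_c)$ on $M$. Hence $a$ and $c$ share a color, and

$$\varphi_a=\psi\circ\varphi_c. \tag{6}$$

For $z_j=\varphi_j(y_j)\in(0,2)$, put

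$$\Delta_j(\tau)=\varphi_j(y_j+\tau)+\varphi_j(y_j-\tau)-2\varphi_j(y_j).$$

Call register $j$ *convex at* $z_j$ if $\liminf_{\tau\to0}\Delta_j(\tau)/\tau^2\ge0$.

**Lemma 3.** *Give the conclusion and premises of a rule values in $(0,2)$ at which $q=0$. If every premise is convex at its value, then so is the conclusion.*

*Proof.* Extend these values to a point $x\in M$ whose auxiliary midpoints all equal $1$. This is possible because no rule involves both $a$ and $c$.

Let $\beta$ be the null vector of $A(z)$ described above, and put $\eta_j=\beta_j/\varphi_j'(y_j)$. Define $x(\tau)$ by moving the transformed variables of each register $j$ to $y_j\pm\tau\eta_j$. Averaging undoes this move.

Let $g_k$ be the rule function. Set $\zeta=k$ and $\sigma=g_k(x(\tau))+\Lambda'k^2$. For every $k'$,

$$G_{k'}=g_{k'}(x(\tau))-g_k(x(\tau))-\Lambda'(k-k')^2\le0,$$

so the moved point is feasible. Averaging leaves $\zeta$ and $\sigma$ unchanged. Exactness therefore gives $g_k(x)\le g_k(x(\tau))$.

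The move changes $z_j$ by $\frac12\Delta_j(\tau\eta_j)=o(\tau)$. It changes $w$ from $0$ to $\tau\beta+o(\tau)$. Since $A(z)\beta=0$, the terms of $g_k$ that contain $w$ are $o(\tau^2)$. Taylor's formula gives

$$0\le\frac12\sum_j\frac{\partial g_k}{\partial z_j}(x)\,\Delta_j(\tau\eta_j)+o(\tau^2).$$

For auxiliary $j$ the derivative vanishes, because $z_j=1$. For $j\in O$ we have $\eta_j=0$. By (5), the derivative is negative for each premise and positive for the conclusion. The lemma follows. □

We now apply the rules. By R1 and R2, every $s_i$ is convex at $1/k$ for every positive integer $k$. At a zero $X$ of $U$, rule R3 makes $v_1$ convex at $1/(X_1\cdots X_r)$. Repeated use of R4 lowers this denominator by one at a time, so $v_1$ or $v_2$ is convex at $1$. By R5 and R6, both $c$ and $a$ are convex throughout $(0,2)$.

However, (6) gives

$$\Delta_a(\tau)=\psi'(z_c)\Delta_c(\tau)-2\delta\,\varphi_c'(y_c)^2\tau^2+o(\tau^2).$$

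Since $\psi'<0$ and $c$ is convex, $a$ is not convex. This contradiction proves part 1.

#### 3.4.4 The Non-Halting Case

Suppose $U$ has no zero in positive integers. Use the same map on both variables of each register. Take $\varphi_c=\psi^{-1}$, and for $j\ne c$ define

$$\varphi_j^{-1}(x)=\int_0^x\exp\Big(3\delta\int_0^t\kappa_j\Big)\,dt.$$

In particular, $\varphi_a$ is the identity. Use the identity on $p$, $\zeta$, and $\sigma$, and set all $\lambda_k=1$. These maps are $C^\infty$, and every register satisfies

$$\varphi_j''=-3\delta\,\kappa_j(\varphi_j)\,\varphi_j'^2. \tag{7}$$

Give $a$ and $c$ one common color, and give every other register its own. Give the padding variables one color. Leave $\zeta$, $\sigma$, and each constraint alone. This uses $R+2\le K$ variable colors, and

$$M=\{w=0,\ z_a=\psi(z_c),\ p_1=\dots=p_{n-K}\}.$$

The functions $E$, $\ell_j$, and $\|p\|^2$ are balanced. Every term containing $w$ has zero gradient on $M$. So this is a reduction coloring.

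It remains to prove convexity. By (7), each directional second derivative of $g_k\circ\varphi$ has the form $\nabla^2g_k-3\delta\Sigma$. Here the Hessian is evaluated in the corresponding direction, whose register part is $(\alpha,\beta)$, and

$$\Sigma=\sum_{j,\pm}\frac{\partial g_k}{\partial x_j^\pm}\,\kappa_j(z_j\pm w_j)(\alpha_j\pm\beta_j)^2.$$

The functions $g_*$ and $g_*+\theta f$ are strongly convex, and $|\Sigma|\le C(\|\alpha\|^2+\|\beta\|^2)$. So they stay convex when $\delta\le1/C$.

Now consider a rule function. The Lipschitz bound gives

$$\Big|\sqrt{\kappa_j(z_j\pm w_j)}\,(\alpha_j\pm\beta_j)\mp\sqrt{\kappa_j(z_j)}\,\beta_j\Big|\le C\sqrt\Omega.$$

Consequently,

$$\tfrac12\kappa_j(z_j)\beta_j^2-C\Omega\ \le\ \kappa_j(z_j\pm w_j)(\alpha_j\pm\beta_j)^2\ \le\ 2\kappa_j(z_j)\beta_j^2+C\Omega.$$

Combining this with (5) yields

$$\Sigma\le4\kappa_{j_0}(z_{j_0})\beta_{j_0}^2-\frac\Lambda4\sum_{j\in V}\kappa_j(z_j)\beta_j^2+C\Big(\Omega+\sum_{j\in O}\beta_j^2\Big).$$

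Use $\beta_j^2\ge\frac12\beta_{j_0}^2-(\beta_j-\beta_{j_0})^2$, the value $\Lambda=32C_0$, and (3). This gives

$$\Sigma\le4\Big(\kappa_{j_0}(z_{j_0})-C_0\sum_{j\in V}\kappa_j(z_j)\Big)\beta_{j_0}^2+C\big(\Omega+\|A(z)\beta\|^2\big).$$

By Lemma 2, the first term is at most $4C_0q(z)^2\beta_{j_0}^2$. Applying (3) once more,

$$\Sigma\le C\big(\Omega+\|A(z)\beta\|^2\big).$$

By (4), the transformed rule function is convex as soon as $3\delta C\le\theta$.

We have imposed finitely many computable positive upper bounds on $\delta$. The algorithm chooses a positive rational $\delta$ below all of them. This proves part 2. □

### 3.5 Necessity of Each Condition

- **Degree two in Theorem 1.** Example 3.1 is cubic, has a bounded box and an interior optimum, and needs a non-affine transformation.
- **One-sided colors in Theorem 1.** Minimize $x_1+\frac12(x_2+x_2^2)$ on $[0,1]^2$. The substitution $y_2=\frac12(x_2+x_2^2)$ gives one color. No affine transformation does, because $\partial_1F$ is constant along both diagonals and $\partial_2F$ is not.
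- **No constraints in Theorem 2.** Minimize $\sum_j(x_j^2+jx_j^4)$ on $\mathbb R^n$ subject to $\sum_jx_j\le1$. If $i$ and $j$ share a color, balance of the constraint gives $\varphi_i'=\varphi_j'$, so $x_i-x_j$ is constant on $M$. The cubic terms of $\partial_iF=\partial_jF$ then give $i=j$. One linear constraint thus raises the least number of colors from $1$ to $n$.
- **Exactness in Theorem 3.** The transformation of Section 3.4.4 gives a reduction coloring for every $U$. In the halting case, averaging fails to preserve feasibility, which is the only part of exactness that the proof uses.

## 4 Future Work

Our results leave three questions open.

- Is the smallest exact reduction computable for cubic problems, or for quartic problems that are convex on all of $\mathbb R^n$?
- Does Theorem 3 hold for analytic transformations? Our construction uses functions that are flat at $0$.
- Is the least number of colors computable for constrained polynomial problems when exactness is not required?

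## 5 Conclusion

The value of non-affine transformations for color refinement depends on the degree. For convex quadratic objectives and constraints on a bounded box, they improve an exact reduction only through variables that can be fixed at their bounds. In degree three they can reduce $n$ variables to one where affine transformations achieve nothing. In degree four, with convexity on the box domain, no algorithm can tell whether they give an exact reduction to constantly many variables or none at all.
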